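# Exactness of the SDP Relaxation for Single-Layer ReLU Networks with Random Biases: Critical Radius and Limit Law on Euclidean Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azuma, Kim and Yamashita stated that the semidefinite programming (SDP) relaxation behind DeepSDP is exact for every single-layer ReLU network whose input set is a Euclidean ball. This statement fails already for one neuron. We study how often it is true. Consider $m$ neurons with unit weight vectors, a weight matrix $W$ of bounded spectral norm, output coefficients of arbitrary signs whose mean square is comparable to their largest square, and a ball of radius $\rho$. If the pre-activations at the center are independent, have bounded densities, and take each sign with probability bounded below, then exactness fails with probability $O(\rho/\sqrt m+\|WW^\top-I\|^2\rho^2\log m+1/m)$. Under additional flatness and distributional assumptions, we find the limiting probability of exactness. For uniformly random weight directions in $\mathbb R^d$ with $\Omega(m)\le d\le m^{2-\Omega(1)}$, standard Gaussian pre-activations independent of them, balanced coefficients $\pm1$, and $\rho=o(\sqrt m)$, this probability is $\exp(-\rho^2m\log m/(4\pi d))+o(1)$.

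**Key words.** Neural network, Safety verification, Exact semidefinite relaxation, Random instances, Critical radius.

## 1 Introduction

Safety verification asks whether the outputs of a neural network (NN) stay in a prescribed set when the input is perturbed. For a single-layer NN, a half-space specification and Euclidean perturbations, the task is to compute

$$\min\{2c^\top(Wx^0+b)_+ \mid \|x^0-\hat x\|\le\rho\},\tag{1}$$

where $W\in\mathbb R^{m\times d}$, $\rho>0$, and $(\cdot)_+$ is the element-wise ReLU. Problem (1) is a quadratically constrained quadratic program (QCQP). SDP relaxations of this kind go back to Raghunathan et al. [13], and DeepSDP of Fazlyab et al. [10] is the dual form. The relaxation is *exact* if its value equals that of (1).

Zhang [17] studied exactness through the collinearity of Gram vectors, for the different problem of finding a nearest adversarial input. Chiu et al. [7] proved exactness for $W=I$, $b=0$ and $\hat x=0$. The closest work is that of Azuma, Kim and Yamashita [1, 2]. The main theorem of [1] asserts exactness on a ball with no condition on the network, and on a box when $W=I$ and $\hat x\ge-b$. Their later paper [3] treats second-order sparse relaxations on boxes. The assertion for the ball is false, as Example 2.2 shows. It therefore remains to explain when the relaxation is exact for a dense matrix $W$ and a ball on which many ReLUs change sign.

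We answer this question for random biases. The assumptions are stated in Section 3, and the results are of three kinds.

1. For *every* normalized $W$ of bounded norm, exactness holds with probability tending to one if $\rho=o(\sqrt m)$ and $\rho\|WW^\top-I\|\sqrt{\log m}\to0$.
2. If the entries of $WW^\top-I$ are evenly spread and the pre-activations are identically distributed with median zero, the probability at the critical scale is $e^{-\Lambda}+o(1)$, with $\Lambda$ explicit.
3. For random $W$ with $\Omega(m)\le d\le m^{2-\Omega(1)}$ and independent Gaussian pre-activations, this formula holds for all $\rho=o(\sqrt m)$. The critical radius has order $\sqrt{d/(m\log m)}$.

For comparison, with Gaussian pre-activations every ReLU keeps its sign on the ball only up to $\rho\asymp1/m$. When $d\gg m\log m$, our results give exactness on balls where all but $o(m)$ of the ReLUs change sign.

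Exactness for other random quadratic programs was studied by Burer and Ye [5], Wang and Kılınç-Karzan [16], and Chen [6]. Their quadratic forms are random, whereas in results 1 and 2 they are fixed. Soltanalian [14] showed that parameter noise does not make verification over a unit box easy for all networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our proofs use two known ideas: splitting the region of exactness according to the optimal solution, as in Cifuentes et al. [8], and examining the gap between the best discrete solution and its competitors, as in Beier and Vöcking [4].

Section 2 reduces the relaxation to a closed form, and Section 3 states the theorems. Section 4 gives a deterministic decomposition. Sections 5 and 6 contain the proofs for fixed and random weights. Section 7 works out an instance, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The rows of $W$ are $w_i^\top$, and $W_K$ consists of the rows indexed by $K$. After deleting constant terms and rescaling, we assume throughout that

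$$\|w_i\|=1,\qquad 0<|c_i|\le1.$$

We put

$$a=-c,\quad P=\{i\mid a_i>0\},\quad N=\{i\mid a_i<0\},\quad E=WW^\top-I,$$

$$\zeta=W\hat x+b,\quad z(x)=\zeta+Wx,\quad \tau=\rho/\sqrt m,\quad \ell=\log m.$$

Thus $\zeta_i$ is the signed distance from $\hat x$ to the $i$th activation hyperplane, and $E$ has zero diagonal. We write $o_P(1)$ for a quantity tending to zero in probability.

### 2.2 SDP relaxation and Gram matrix representation

The primal SDP relaxation in [1] is

$$\begin{aligned}\min\quad&2c^\top x^1\\ \text{s.t.}\quad&\operatorname{tr}X^{00}-2\hat x^\top x^0+\|\hat x\|^2\le\rho^2,\qquad x^1\ge0,\qquad x^1\ge Wx^0+b,\\ &X^{11}_{ii}\le b_ix^1_i+\textstyle\sum_jW_{ij}X^{10}_{ij},\qquad i=1,\dots,m,\\ &G=\begin{bmatrix}1&(x^0)^\top&(x^1)^\top\\x^0&X^{00}&(X^{10})^\top\\x^1&X^{10}&X^{11}\end{bmatrix}\succeq O.\end{aligned}\tag{2}$$

The value of (1) is $-2F^*$, where $F^*$ is the maximum of $F(x)=\sum_ia_i(z_i(x))_+$ over $\|x\|\le\rho$. The next lemma rests on the geometric reading of the ReLU constraints in [13, 17].

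**Lemma 2.1.** *The value of (2) is $-2F_{\rm SDP}$, where $F_{\rm SDP}$ is the maximum of*

$$\sum_{i\in P}\frac{a_i}2\Big(z_i(x)+\sqrt{z_i(x)^2+w_i^\top\Sigma w_i}\Big)+\sum_{j\in N}a_j(z_j(x))_+\tag{3}$$

*over all $x$ and $\Sigma\succeq O$ with $\|x\|^2+\operatorname{tr}\Sigma\le\rho^2$.*

*Proof.* Write $G$ as the Gram matrix of $e,u^1,\dots,u^d,v^1,\dots,v^m$. Put $x=x^0-\hat x$ and $\Sigma=X^{00}-x^0(x^0)^\top$. The input constraint becomes $\|x\|^2+\operatorname{tr}\Sigma\le\rho^2$. The vector $q^i=\sum_jW_{ij}u^j+b_ie$ satisfies $e^\top q^i=z_i(x)$ and $\|q^i\|^2=z_i(x)^2+w_i^\top\Sigma w_i$.

The quadratic constraint of neuron $i$ says that $\|2v^i-q^i\|\le\|q^i\|$. Together with the linear constraints, it allows $x^1_i=e^\top v^i$ to take exactly the values between $(z_i(x))_+$ and $(z_i(x)+\|q^i\|)/2$. Optimizing each $v^i$ separately gives (3). ∎

**Example 2.2.** Let $d=m=1$, $W=1$, $b=c=-1$, $\hat x=0$ and $\rho=1$. The value of (1) is $0$. The matrix

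$$G=\tfrac34(1,0,0)^\top(1,0,0)+\tfrac14(1,2,1)^\top(1,2,1)$$

is feasible for (2) and has value $-1/2$. Hence the assertion of [1] for balls is false. The argument there expresses the inner solution as a linear combination of the outer variables. It then holds the coefficients fixed, although they depend on those variables.

**Remark 2.3.** Problem (2) is strictly feasible. To see this, take $x=0$ and a small $\Sigma\succ O$, choose each $v^i$ strictly inside its constraints, and perturb the $v^i$ in new orthogonal directions. Thus strong duality holds, and our results apply to the dual of (2).

**Remark 2.4.** Valid cuts preserve exactness, so our lower bounds on its probability persist under any cuts. The pairwise cuts in [1] read $\|(2v^i-q^i)-(2v^j-q^j)\|\le\|q^i-q^j\|$. If $c<0$, the optimal choice $2v^i-q^i=\|q^i\|e$ satisfies them, so our upper bounds persist under these cuts as well. For mixed signs, the upper bounds concern (2) as displayed.

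## 3 Exactness conditions for the SDP relaxation

Fix $\kappa\ge2$. The letters $C,C_1,\dots$ denote positive constants depending only on $\kappa$, and $C$ may change from line to line.

**Assumption 3.1.**

- (i) $W$ and $c$ are deterministic, $\|c\|^2\ge m/\kappa$, and $\|E\|\le\varepsilon\le\kappa$.
- (ii) $\zeta_1,\dots,\zeta_m$ are independent, their densities are at most $\kappa$, and each takes either sign with probability at least $1/\kappa$.

**Theorem 3.2.** *Under Assumption 3.1, for every $\rho>0$,*

$$\mathbb P\big(\text{(2) is not exact}\big)\le C\Big(\frac\rho{\sqrt m}+\varepsilon^2\rho^2\log m+\frac1m\Big).$$

The next two theorems concern sequences of instances with $m\to\infty$.

**Theorem 3.3.** *Let Assumption 3.1 hold. Let the $\zeta_i$ have a fixed common density $p$ that has median zero and is continuous at zero. Suppose that*

$$\rho=o(\sqrt m),\qquad \varepsilon^2\rho^2\log m=O(1),\qquad \max_i\sum_jE_{ij}^4=O(\varepsilon^4/m).$$

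*Then $\mathbb P(\text{(2) is exact})=e^{-\Lambda}+o(1)$, where*

$$\Lambda=\frac{4p(0)^2\rho^2\log m}{\|c\|^2+\|W^\top c\|^2}\sum_{i,j\in P}c_ic_jE_{ij}^2.$$

**Theorem 3.4.** *Let the $w_i$ be independent and uniform on the unit sphere of $\mathbb R^d$, where $m/\kappa\le d\le m^{2-\alpha}$ for a fixed $\alpha>0$. Let $\zeta$ be standard Gaussian and independent of $W$. Let $c$ be deterministic, with $1/\kappa\le|c_i|\le1$ and $|P|\ge m/\kappa$. Then, for every sequence $\rho=o(\sqrt m)$,*

$$\mathbb P\big(\text{(2) is exact}\big)=e^{-\Lambda_0}+o(1),\qquad \Lambda_0=\frac{\rho^2\log m}{\pi d}\cdot\frac{(\sum_{i\in P}c_i)^2}{\|c\|^2}.$$

In the setting of Theorem 3.4, the probability tends to one if and only if $\rho\ll\sqrt{d/(m\log m)}$, and to zero if and only if $\rho\gg\sqrt{d/(m\log m)}$. One can take $\varepsilon\asymp\sqrt{m/d}$ there, so the second term in Theorem 3.2 has the right order, including its logarithm. Section 7 shows the same for the first term.

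## 4 Decomposition according to activation patterns

### 4.1 Inner and outer problems

For a *pattern* $s\in\{0,1\}^P$, define the concave function

$$F_s(x)=\sum_{i\in P}a_is_iz_i(x)+\sum_{j\in N}a_j(z_j(x))_+.$$

The inner problem is $V(s)=\max_{\|x\|\le\rho}F_s(x)$, and the outer problem is $F^*=\max_sV(s)$. By the minimax theorem,

$$V(s)=\min_{s_N\in[0,1]^N}\Big\{\sum_{i=1}^ma_is_i\zeta_i+\rho\Big\|\sum_{i=1}^ma_is_iw_i\Big\|\Big\}.\tag{4}$$

Extend $s$ by the minimizer $s_N$ of least norm, and put $g=g(s)=\sum_ia_is_iw_i$. Any maximizer $x$ of $F_s$ forms a saddle point with $s_N$. Hence $g^\top x=\rho\|g\|$ and

$$s_jz_j(x)=(z_j(x))_+\tag{5}$$

for $j\in N$. If $s$ is optimal, then $F_s(x)=F(x)$, so (5) also holds for $j\in P$.

When $g\ne0$, we attach the following objects to $s$:

$$t=\rho/\|g\|,\quad x=tg,\quad z=z(x),\quad \sigma_i=2s_i-1,\quad h_i=\sigma_iz_i-ta_i/2\quad(i\in P),$$

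$$A=\operatorname{diag}(a_i)_{i\in P},\quad H=\tfrac t2E_{PP},\quad J=A^{1/2}HA^{1/2},\quad Q=\operatorname{diag}(h)-J.$$

For fixed $s$, the quantities $s_N,g,t,x,J$ depend on $\zeta$ only through $\zeta_N$. This will make the $h_i$ conditionally independent.

Call $\zeta$ *generic* if the following conditions hold:

- the optimal pattern $s^*$ is unique;
- $z_i\ne0$ for every $i\in P$ and every pattern with $g\ne0$;
- $\|W_K^\dagger\zeta_K\|\ne\rho$ for every $K\subseteq N$, where $\dagger$ denotes the pseudoinverse.

Almost every $\zeta$ is generic. Indeed, for fixed $\zeta_N$ the first two conditions exclude finitely many hyperplanes, and the third excludes zero sets of nonzero polynomials.

### 4.2 A certificate for exactness

For $T\subseteq P$, let $s\oplus T$ be the pattern obtained by flipping the entries in $T$. Let $\xi_T\in\mathbb R^P$ have entries $\sigma_i\sqrt{a_i}$ on $T$ and zero elsewhere.

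**Lemma 4.1.** *Let $g(s)\ne0$.*

- *(a) $V(s)-V(s\oplus T)\ge\xi_T^\top Q\xi_T$ for all $T\subseteq P$.*
- *(b) For generic $\zeta$, we have $Q\succeq O$ if and only if $s$ is optimal and (2) is exact.*

*Proof.* (a) Put $\delta=-\sum_{i\in T}\sigma_ia_iw_i$, and keep $s_N$ unchanged in (4). Since $\rho\|g+\delta\|\le\rho\|g\|+x^\top\delta+t\|\delta\|^2/2$,

$$V(s)-V(s\oplus T)\ge\sum_{i\in T}a_i\sigma_iz_i-\tfrac t2\|\delta\|^2=\xi_T^\top Q\xi_T.\tag{6}$$

(b) Either side of the equivalence implies $\sigma_iz_i=|z_i|>0$ for $i\in P$, so assume this. Put

$$Z=\operatorname{diag}(|z_i|)_{i\in P},\qquad B=\sum_{i\in P}\frac{a_iw_iw_i^\top}{2|z_i|}.$$

Then $Q=Z-\frac t2A^{1/2}W_PW_P^\top A^{1/2}$. The conditions $Q\succeq O$ and $tB\preceq I$ are equivalent, because both say that $\frac t2\|Z^{-1/2}A^{1/2}W_P\|^2\le1$.

Suppose $tB\preceq I$, and let $(x+\delta,\Sigma)$ be feasible in Lemma 2.1. Use $\sqrt y\le(y+z_i^2)/(2|z_i|)$ for $i\in P$, and $a_j(y)_+\le a_js_jy$ for $j\in N$. The objective (3) is then at most

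$$V(s)+g^\top\delta+\tfrac12\operatorname{tr}\big(B(\delta\delta^\top+\Sigma)\big)\le V(s)+\frac{2x^\top\delta+\|\delta\|^2+\operatorname{tr}\Sigma}{2t}\le V(s).$$

Thus $F_{\rm SDP}=F^*=V(s)$.

Conversely, suppose $F_{\rm SDP}=V(s)$, and let $K_0=\{j\in N\mid z_j=0\}$. If $x$ were in the span of $\{w_j\}_{j\in K_0}$, then $x=-W_{K_0}^\dagger\zeta_{K_0}$, contrary to genericity. Hence some $y$ satisfies $W_{K_0}y=0$ and $x^\top y=1$. For a unit vector $q$ and small $\lambda>0$, the pair

$$\big(x-\lambda y,\ (2\lambda-\lambda^2\|y\|^2)qq^\top\big)$$

is feasible. Its value is $V(s)+\lambda(q^\top Bq-1/t)+O(\lambda^2)$. Therefore $tB\preceq I$. ∎

### 4.3 A necessary condition for optimality

An optimal pattern need not satisfy $h\ge0$. The next lemma bounds the violation. For $g\ne0$, put

$$K=K(s)=\{j\in N\mid|z_j|\le2t\},\qquad \gamma=\gamma(s)=\operatorname{dist}\big(g,\operatorname{span}\{w_j\}_{j\in K}\big).$$

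**Lemma 4.2.** *If $\gamma>1$, there are numbers $\eta_i\ge0$, determined by $s$ and $\zeta_N$, such that*

$$\sum_{i\in P}\eta_i\le t\big(6\varepsilon^2|K|+4(1+\varepsilon)+m/\gamma^2\big),$$

*and $h_i\ge-\eta_i$ for all $i\in P$ whenever $s$ is optimal.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{w_j\}_{j\in K}$, and write $y_\perp=y-\Pi y$. Fix $i\in P$, and put

$$\delta=-\sigma_ia_iw_i,\quad q=g_\perp/\gamma,\quad \gamma'=\|g_\perp+\delta_\perp\|,\quad x'=\Pi x+t\gamma\,\frac{g_\perp+\delta_\perp}{\gamma'}.$$

Then $\|x'\|=\rho$ and $\|x'-x\|\le2t\|\delta_\perp\|\le2t$. Passing from $x$ to $x'$ preserves $z_j$ for $j\in K$, and preserves its sign for $j\in N\setminus K$. Hence (5) holds at $x'$ for $j\in N$, and

$$\begin{aligned}F_{s\oplus\{i\}}(x')-V(s)&=-a_i\sigma_iz_i+(g+\delta)^\top(x'-x)\\&=-a_i\sigma_iz_i+\tfrac t2\big(\|\delta_\perp\|^2-(\gamma'-\gamma)^2\big).\end{aligned}$$

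Here $\|\delta_\perp\|^2=a_i^2(1-\|\Pi w_i\|^2)$ and

$$|\gamma'-\gamma|\le|\gamma'^2-\gamma^2|/\gamma\le a_i(2|q^\top w_i|+1/\gamma).$$

If $s$ is optimal, then $F_{s\oplus\{i\}}(x')\le V(s)$. This gives $h_i\ge-\eta_i$ with

$$\eta_i=t\big(\|\Pi w_i\|^2+4(q^\top w_i)^2+\gamma^{-2}\big).$$

We have $\sum_i(q^\top w_i)^2\le1+\varepsilon$. If $\varepsilon\ge1/2$, then $\sum_i\|\Pi w_i\|^2\le(1+\varepsilon)|K|\le6\varepsilon^2|K|$. If $\varepsilon<1/2$, then $W_KW_K^\top\succeq I/2$, and so

$$\sum_{i\in P}\|\Pi w_i\|^2\le2\sum_{j\in K}\sum_{i\in P}E_{ij}^2\le2\varepsilon^2|K|.\qquad∎$$

## 5 Exactness for a fixed weight matrix

### 5.1 Location of the optimal pattern

We use Talagrand's inequality [15]. If $X$ has independent coordinates in $[0,1]$ and $\psi$ is convex and $L$-Lipschitz, then $\psi(X)$ deviates from its median by at least $u$ with probability at most $4e^{-u^2/(4L^2)}$. Integrating this bound shows that, for $\psi\ge0$,

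$$\mathbb P\big(|\psi(X)-(\mathbb E\psi(X)^2)^{1/2}|\ge4L+u\big)\le4e^{-u^2/(4L^2)}.\tag{7}$$

Put $\gamma_0=1/(4\kappa)$. Call $s$ *regular* if $g(s)\ne0$ and $\gamma(s)\ge\gamma_0\sqrt m$. This property depends only on $s$ and $\zeta_N$. Let $\bar s_i=\mathbf 1\{\zeta_i>0\}$ and $\bar g=\sum_{i=1}^ma_i\bar s_iw_i$.

**Lemma 5.1.** *Let Assumption 3.1 hold, with $\tau$ and $1/m$ sufficiently small in terms of $\kappa$. There are an event $\Omega$ with $\mathbb P(\Omega)\ge1-C/m$ and a random variable $Y\ge0$ with $\mathbb EY\le Cm\tau$ such that, on $\Omega$,*

$$s^*\text{ is regular},\qquad|K(s^*)|\le Y,\qquad\|g(s^*)-\bar g\|^2\le CY.$$

*Proof.* For $U\subseteq\{1,\dots,m\}$, let $\Pi_U$ be the orthogonal projection onto $\operatorname{span}\{w_i\}_{i\in U}$. Since $\operatorname{Var}\bar s_i\ge1/(2\kappa)$,

$$\mathbb E\|(I-\Pi_U)\bar g\|^2\ge\frac1{2\kappa}\sum_ia_i^2(1-\|\Pi_Uw_i\|^2)\ge\frac{m/\kappa-(1+\kappa)|U|}{2\kappa}.$$

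This is at least $4\gamma_0^2m$ if $|U|\le\mu m$ and $\mu$ is a small constant. The function $\bar s\mapsto\|(I-\Pi_U)\bar g\|$ is convex and $\sqrt{1+\kappa}$-Lipschitz. Apply (7) and a union bound over at most $(e/\mu)^{\mu m}$ sets. For sufficiently small $\mu=\mu(\kappa)$, we obtain

$$\|(I-\Pi_U)\bar g\|\ge\gamma_0\sqrt m\quad\text{whenever }|U|\le\mu m,\tag{8}$$

except with probability $Ce^{-m/C}$.

Put $y=\mu/(16\kappa)$. By Chebyshev's inequality, at most $\mu m/2$ indices satisfy $|\zeta_i|\le2y$, except with probability $C/m$. Let $\Omega$ be the event that this bound and (8) hold and $\zeta$ is generic.

On $\Omega$, let $x$ maximize $F_{s^*}$, write $g=g(s^*)$, and put

$$U=\{i\mid|\zeta_i|\le|w_i^\top x|+2\tau/\gamma_0\}.$$

At most $(1+\kappa)m\tau^2/y^2$ indices satisfy $|w_i^\top x|>y$. Thus $|U|\le\mu m$ for small $\tau$. By (5), $s_i^*=\bar s_i$ outside $U$. Hence $(I-\Pi_U)g=(I-\Pi_U)\bar g$ and $\|g-\bar g\|^2\le(1+\kappa)|U|$. Now (8) gives $g\ne0$ and $t\le\tau/\gamma_0$. It follows that $K(s^*)\subseteq U$, and (8) shows that $s^*$ is regular.

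Put $\bar x=\rho\bar g/\|\bar g\|$, with $\bar x=0$ if $\bar g=0$. On $\Omega$ we have $\|x-\bar x\|\le2t\|g-\bar g\|$, so $\|W(x-\bar x)\|^2\le C_1^2\tau^2|U|/2$. At most $|U|/2$ indices can therefore satisfy $|w_i^\top(x-\bar x)|>C_1\tau$. Consequently,

$$|U|\le Y:=2\,\#\{i\mid|\zeta_i|\le|w_i^\top\bar x|+(C_1+2/\gamma_0)\tau\}.$$

Given $\bar s$, the vector $\bar x$ is fixed and each $\zeta_i$ has density at most $\kappa^2$. Since $\sum_i|w_i^\top\bar x|\le Cm\tau$, we get $\mathbb EY\le Cm\tau$. ∎

### 5.2 Matrices with a random diagonal

The next lemma explains the logarithm. In its critical regime, positive semidefiniteness fails essentially when some $h_i$ falls below $\sum_jJ_{ij}^2/h_j$, and the truncated mean of $1/h_j$ is logarithmic.

**Lemma 5.2.** *Let $h_i$, $i\in P$, be at most $m$ independent positive random variables with densities $f_i\le2\kappa^2$, where $m\ge3$. Let $H$ be a deterministic symmetric matrix with zero diagonal, and let $0<a_i\le1$. Put $J=A^{1/2}HA^{1/2}$, $Q=\operatorname{diag}(h)-J$ and $\theta=m\ell\|H\|^2$. Then*

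- *(a) $\mathbb P(Q\not\succeq O)\le C(\theta+1/m)$.*

*Suppose also that $m\to\infty$, $\theta=O(1)$, and $\max_i\sum_jH_{ij}^4=O(m^{-3}\ell^{-2})$. Suppose there is a constant $f$ such that $\sup_{i,\,0<y<y_m}|f_i(y)-f|\to0$ whenever $y_m\to0$. Then*

- *(b) $\mathbb P(Q\succeq O)=\exp(-f^2\ell\|J\|_F^2)+o(1)$;*
- *(c) with probability tending to one, $\xi^\top Q\xi>0$ for all $\xi\ne0$ with $\xi_i\in\{0,\pm\sqrt{a_i}\}$.*

*Proof.* Put $D=\operatorname{diag}(h)$ and $M=D^{-1/2}JD^{-1/2}$. Then $Q\succeq O$ means $\lambda_{\max}(M)\le1$. Note that $\|J\|\le\|H\|$.

Let $u_i,v_i$ be bounded nonnegative functions of $h_i$, and let $D_u,D_v$ be the corresponding diagonal matrices. Put $M_{vu}=D_v^{1/2}JD_u^{1/2}$. The diagonal entries of $M_{vu}M_{vu}^\top$ are $v_iR_i$, where $R_i=\sum_jJ_{ij}^2u_j$ is independent of $h_i$.

Denote the off-diagonal part of $M_{vu}M_{vu}^\top$ by $O_{vu}$. Since $J$ has zero diagonal, $(JD_uJ)_{ik}$ is independent of $(h_i,h_k)$. Its second moment is $(J(\mathbb ED_u)J)_{ik}^2+\sum_jJ_{ij}^2J_{jk}^2\operatorname{Var}u_j$. Summing over $i\ne k$ gives

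$$\mathbb E\|O_{vu}\|_F^2\le m\|J\|^4\big(\max_i\mathbb Ev_i\big)^2\Big[\big(\max_i\mathbb Eu_i\big)^2+\max_i\mathbb Eu_i^2\Big].\tag{9}$$

(a) We may assume that $\nu:=\theta+1/m\le1$. Take $u_i=\mathbf 1\{h_i\ge\nu/m\}/h_i$. Then $\mathbb Eu_i\le C\ell$ and $\mathbb Eu_i^2\le Cm/\nu$. Also $M=M_{uu}$ except with probability $C\nu$. By independence,

$$\sum_i\mathbb P(u_iR_i>1/2)\le\sum_i\mathbb P(h_i<2R_i)\le C\sum_i\mathbb ER_i\le C\theta.$$

By (9), $\mathbb E\|O_{uu}\|_F^2\le C\theta^2(\ell^2/m+1/\nu)\le C\theta$. Hence, except with probability $C\nu$,

$$\|M\|^2\le\max_iu_iR_i+\|O_{uu}\|_F\le1.$$

(b) Put $L=\sqrt\ell$, and take

$$u_i=\frac{\mathbf 1\{h_i>L/m\}}{h_i},\qquad v_i=\frac{\mathbf 1\{1/(Lm)\le h_i\le L/m\}}{h_i}.$$

Splitting the integral for $\mathbb Eu_i$ at $1/L$, we obtain, uniformly in $i$,

$$\mathbb Eu_i=(f+o(1))\ell,\qquad\mathbb Eu_i^2=O(m/L),\qquad\mathbb Ev_i=O(\log\ell).$$

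It follows that

$$r_i:=\mathbb ER_i=(f+o(1))\ell\sum_jJ_{ij}^2=O(1/m),\qquad\operatorname{Var}R_i=O(m^{-2}\ell^{-2}).$$

With probability $1-O(1/L)$, all $h_i\ge1/(Lm)$. On this event,

$$M=M_{uu}+M_{vv}+M_{vu}+M_{vu}^\top.$$

The first two terms have norm $o_P(1)$, because

$$\mathbb E\|M_{uu}^2\|_F^2=\sum_i\mathbb Eu_i^2\,\mathbb ER_i^2+\mathbb E\|O_{uu}\|_F^2=O(1/L),\qquad\mathbb E\|M_{vv}\|_F^2=O(\log^2\ell/\ell).$$

The vectors $u$ and $v$ have disjoint supports, so $\lambda_{\max}(M_{vu}+M_{vu}^\top)=\|M_{vu}\|$. By (9), $\mathbb E\|O_{vu}\|_F^2\to0$. Moreover, $\mathbb E\sum_iv_i|R_i-r_i|=O(\log\ell/\ell)$, and $r_i/h_i=O(1/L)$ whenever $h_i>L/m$. These estimates give

$$\lambda_{\max}(M)=\big(\max_ir_i/h_i\big)^{1/2}+o_P(1).$$

For fixed $y>0$, independence yields

$$\mathbb P\big(\max_ir_i/h_i\le y\big)=\prod_i\big(1-(f+o(1))r_i/y\big)=\exp(-f^2\ell\|J\|_F^2/y)+o(1).$$

Since $\ell\|J\|_F^2\le\theta$ is bounded, letting $y$ approach $1$ from both sides proves (b).

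(c) Let $S=\{i\mid h_i\le L/m\}$ and $Y_j=\sum_{i\in S}|H_{ij}|$. The variable $Y_j$ is independent of $h_j$, and

$$\mathbb EY_j^2\le C\big((L/m)^2m+L/m\big)\|H\|^2=O(m^{-2}).$$

Thus $\mathbb E\sum_ju_j^2Y_j^2=O(1/L)$. Now split $\xi$ into its parts on $S$ and off $S$, and use $|\xi_iJ_{ij}\xi_j|\le|H_{ij}|\xi_j^2$ for the cross terms. On the event used in (b), all the vectors $\xi$ in question satisfy

$$\xi^\top J\xi\le\big(\|M_{uu}\|+\|M_{vv}\|+2\max_ju_jY_j\big)\,\xi^\top D\xi.$$

The factor in parentheses is $o_P(1)$. ∎

### 5.3 Proof of Theorem 3.2

We may assume that $\Delta:=\tau+\varepsilon^2\rho^2\ell+1/m$ is smaller than a suitable constant. Write $\mathbb P'$ for probability conditional on $\zeta_N$. For a regular pattern $s$, consider the events

$$\mathcal O_s=\{s\text{ is optimal}\},\qquad\mathcal L_s=\{h_i>0\text{ for all }i\in P\},\qquad\mathcal C_s=\{Q\succeq O\}.$$

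Up to null sets, $\mathcal C_s\subseteq\mathcal L_s$, and Lemma 4.1(b) gives $\mathcal C_s=\mathcal O_s\cap\{\text{(2) is exact}\}$.

Regularity gives $t\le C\tau$. Since $w_i^\top x=t(a_is_i+\sum_jE_{ij}a_js_j)$, we can write

$$h_i=\sigma_i\zeta_i+q_i,\qquad|q_i|\le C(\tau+\varepsilon\rho),\tag{10}$$

where $q_i$ is determined by $s$ and $\zeta_N$. In particular, $\mathbb P'(h_i>0)\ge1/(2\kappa)$. Conditionally on $\zeta_N$ and $\mathcal L_s$, the $h_i$ are therefore independent with densities at most $2\kappa^2$. Also $\theta\le C\varepsilon^2\rho^2\ell$. Lemma 5.2(a) gives

$$\mathbb P'(\mathcal C_s)\ge(1-C\Delta)\,\mathbb P'(\mathcal L_s).$$

By Lemma 4.2,

$$\mathbb P'(\mathcal O_s)\le\prod_{i\in P}\mathbb P'(h_i\ge-\eta_i)\le\mathbb P'(\mathcal L_s)\,e^{2\kappa^2\sum_i\eta_i}\le\mathbb P'(\mathcal L_s)\,e^{C\tau(1+\varepsilon^2|K(s)|)}.\tag{11}$$

Combining the two bounds yields

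$$\mathbb P'(\mathcal C_s)\ge\mathbb P'(\mathcal O_s)\big(1-C\Delta-C\tau\varepsilon^2|K(s)|\big)_+.$$

Sum over the regular patterns, integrate over $\zeta_N$, and apply Lemma 5.1. Since $m\tau^2=\rho^2$,

$$\mathbb P(\text{(2) is exact})\ge\mathbb P(\Omega)-C\Delta-C\tau\varepsilon^2\,\mathbb EY\ge1-C\Delta.\qquad∎$$

### 5.4 Proof of Theorem 3.3

The $\bar s_i$ are now fair bits, so

$$\Gamma^2:=\mathbb E\|\bar g\|^2=\tfrac14\big(\|c\|^2+\|W^\top c\|^2\big)\ge m/(4\kappa).$$

By (7), Lemma 5.1 and $\tau\to0$, we have $\|g(s^*)\|/\Gamma\to1$ in probability. Choose $\omega_m\to0$ sufficiently slowly. Call $s$ *typical* if it is regular and

$$\big|\|g(s)\|/\Gamma-1\big|\le\omega_m,\qquad|K(s)|\le m\tau\sqrt\ell.$$

This property depends only on $s$ and $\zeta_N$. By Lemma 5.1 and Markov's inequality, $s^*$ is typical with probability tending to one.

Let $s$ be typical. The shifts in (10) tend to zero uniformly, so (11) is valid for large $m$. The conditional density of $h_i$ given $\mathcal L_s$ is $p(\sigma_i(y-q_i))/\mathbb P'(h_i>0)$ for $y>0$. It satisfies the hypothesis of Lemma 5.2 with $f=2p(0)$. The hypotheses on $H$ follow from $t^2\varepsilon^2=O(1/(m\ell))$. The lemma applies to every sequence of typical pairs $(s,\zeta_N)$, so the errors below are uniform.

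The last exponent in (11) is $O(\tau+\varepsilon^2\rho^2\sqrt\ell)=o(1)$. Conversely, Lemmas 4.1(a) and 5.2(c) give $\mathbb P'(\mathcal O_s\mid\mathcal L_s)\to1$. Hence

$$\mathbb P'(\mathcal L_s)=(1+o(1))\,\mathbb P'(\mathcal O_s).$$

Moreover,

$$f^2\ell\|J\|_F^2=p(0)^2\ell\,t^2\sum_{i,j\in P}a_ia_jE_{ij}^2=(1+o(1))\Lambda,$$

and $\Lambda=O(1)$. Lemma 5.2(b) now gives $\mathbb P'(\mathcal C_s)=(e^{-\Lambda}+o(1))\,\mathbb P'(\mathcal O_s)$. Summing over the typical patterns and integrating over $\zeta_N$ proves the theorem. ∎

## 6 Exactness for a random weight matrix

We prove Theorem 3.4. Its assumptions give $\Lambda_0\asymp\tau^2m^2\ell/d$. By passing to subsequences, it suffices to treat the cases $\Lambda_0=O(1)$ and $\Lambda_0\to\infty$.

### 6.1 Radii up to the critical order

The nonzero singular values of a standard Gaussian $m\times d$ matrix lie within $\sqrt m+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ [9]. With probability tending to one, all its row norms are $\sqrt d+O(\sqrt\ell)$. Normalizing the rows shows that

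$$\|E\|\le\varepsilon:=C\sqrt{m/d}$$

with probability tending to one. Assumption 3.1 then holds conditionally on $W$, with a larger constant in place of $\kappa$.

Given $w_i$, the variables $\sqrt d\,E_{ij}$, $j\ne i$, are independent, and each of their moments is bounded uniformly in $d$. A fourth-moment bound gives $\mathbb P(\sum_jE_{ij}^4>Cm/d^2)=O(m^{-2})$. A union bound over $i$ verifies the flatness condition of Theorem 3.3.

The variables $E_{ij}$, $i<j$, are pairwise independent, with mean zero, variance $1/d$, and fourth moment at most $3/d^2$. Chebyshev's inequality gives

$$\sum_{i,j\in P}c_ic_jE_{ij}^2=(1+o_P(1))\frac{(\sum_{i\in P}c_i)^2}d,\qquad\|W^\top c\|^2=(1+o_P(1))\|c\|^2.$$

Since $p(0)^2=1/(2\pi)$, we obtain $\Lambda=(1+o_P(1))\Lambda_0$. If $\Lambda_0=O(1)$, the claim follows by applying Theorem 3.3 conditionally on $W$.

### 6.2 Radii beyond the critical order

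Suppose $\Lambda_0\to\infty$. Then $\tau\ge(m\ell)^{-1/2}$ for large $m$, while $\tau\to0$. We show that exactness forces a large gap between $s^*$ and nearby patterns, and that such a gap is improbable.

*Step 1: a likely event.* With probability tending to one, $\|W\|\le C$, $\zeta$ is generic, $g(s^*)\ne0$, and

$$\sum_{i\in P}|\zeta_i|\ge m/C,\qquad\#\{i\mid|\zeta_i|\le3\tau^{2/3}\}\le Cm\tau^{2/3}.$$

For $\|x\|\le\rho$, at most $Cm\tau^2/y^2$ indices satisfy $|w_i^\top x|>y$. Hence, for all $x,x'$ of norm at most $\rho$,

$$\#\{i\mid|\zeta_i|\le\tau^{2/3}+|w_i^\top x|+|w_i^\top x'|\}\le n:=C_2m\tau^{2/3}.\tag{12}$$

Fix $T\subseteq P$ with $1\le|T|\le n$, signs $\sigma_i$ on $T$, and a dyadic number $y=2^{-k}\in[\sqrt\tau,1]$. Put $\delta=\sum_{i\in T}\sigma_ia_iw_i$. Given $W_T$, the events

$$y<|\zeta_j|\le2y,\qquad(w_j^\top\delta)^2\ge\|\delta\|^2/(4d)\tag{13}$$

are independent for $j\in P\setminus T$. By the Paley–Zygmund inequality, each has probability at least $y/C$. By Chernoff's bound, at least $my/C$ of them occur, except with probability $e^{-m\sqrt\tau/C}$.

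The number of choices of $(T,\sigma,y)$ is $\exp(O(m\tau^{2/3}\log(1/\tau)))=\exp(o(m\sqrt\tau))$. So this conclusion holds for all choices at once with probability tending to one. Let $\mathcal E$ be the event that all the properties in this step hold.

*Step 2: exactness forces a gap.* Suppose that $\mathcal E$ holds and (2) is exact. Take $s=s^*$ and $1\le|T|\le n$, and define $\delta$ with the signs of $s$. By Lemma 4.1, $O\preceq Q\preceq Z$. Also $t\ge\tau/C$. Since $h\ge0$, the identity in (6) gives

$$\xi_T^\top Q\xi_T\ge\frac t2\Big(\sum_{i\in T}a_i^2-\|\delta\|^2\Big).\tag{14}$$

The eigenvalues of $Z^{-1/2}QZ^{-1/2}$ lie in $[0,1]$, so $Q\succeq QZ^{-1}Q$. Therefore

$$\xi_T^\top Q\xi_T\ge\frac{t^2}4\sum_{j\in P\setminus T}\frac{a_j(w_j^\top\delta)^2}{|z_j|}\ge\frac{\tau^2m\log(1/\tau)}{Cd}\|\delta\|^2.\tag{15}$$

To justify the last inequality, fix a dyadic $y\in[\sqrt\tau,1]$. At most $Cm\tau^2/y^2\le Cmy\sqrt\tau$ indices satisfy $|w_j^\top x|>y$. Thus at least $my/C$ indices satisfy both (13) and $|z_j|\le3y$. They contribute at least $m\|\delta\|^2/(Cd)$ to the sum, and different values of $y$ give disjoint sets of indices.

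Use (14) if $\|\delta\|^2\le\frac12\sum_{i\in T}a_i^2$, and (15) otherwise. For a sufficiently large $C_3$, Lemma 4.1(a) yields

$$V(s)-V(s\oplus T)>2\beta|T|,\qquad\beta:=\frac1{C_3}\min\Big\{\tau,\frac{\tau^2m\log(1/\tau)}d\Big\}.\tag{16}$$

We claim that $m\beta\to\infty$. Clearly $m\tau\to\infty$. The quantity $\tau^2m^2\log(1/\tau)/d$ is at least $\alpha\Lambda_0/C$ if $\tau\le m^{-\alpha/4}$, and at least $m^{\alpha/2}$ otherwise. This proves the claim.

*Step 3: a volume argument.* Fix $W$. Let $\mathcal A_s$ be the set of $\zeta$ for which $\mathcal E$ holds, (2) is exact, and $s^*=s$. Extend $\sigma=\sigma(s)$ by zero on $N$. We show that the translates $\mathcal A_s-\beta\sigma(s)$ are pairwise disjoint.

Suppose that $\zeta-\beta\sigma(s)=\zeta'-\beta\sigma(s')$, where $\zeta\in\mathcal A_s$, $\zeta'\in\mathcal A_{s'}$ and $s'=s\oplus T$ with $T\ne\emptyset$. Then $\zeta_i=\zeta_i'+2\beta\sigma_i$ on $T$, and $\zeta=\zeta'$ elsewhere. Let $x,x'$ be the two maximizers. By (5),

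$$-|w_i^\top x|\le\sigma_i\zeta_i\le2\beta+|w_i^\top x'|\qquad(i\in T).$$

Since $2\beta\le\tau^{2/3}$, (12) gives $|T|\le n$. By (4) and the optimality of $s'$ for $\zeta'$,

$$V_\zeta(s)-V_\zeta(s')=V_{\zeta'}(s)-V_{\zeta'}(s')+2\beta\sum_{i\in T}a_i\le2\beta|T|.$$

This contradicts (16), so the translates are disjoint.

On $\mathcal A_s$, equation (5) also gives

$$\sigma^\top\zeta\ge\sum_{i\in P}\big(|\zeta_i|-2|w_i^\top x|\big)\ge m/C.$$

Translation by $-\beta\sigma$ therefore multiplies the Gaussian density by $\exp(\beta\sigma^\top\zeta-\beta^2|P|/2)\ge e^{m\beta/C}$. The translates have total probability at most one, so

$$\sum_s\mathbb P(\mathcal A_s\mid W)\le e^{-m\beta/C}.$$

Hence $\mathbb P(\text{(2) is exact})\le\mathbb P(\mathcal E^c)+e^{-m\beta/C}\to0$. This completes the proof of Theorem 3.4. ∎

## 7 An instance with the identity weight matrix

For $W=I$ we can take $\varepsilon=0$, and Theorem 3.2 gives exactness with probability tending to one when $\rho=o(\sqrt m)$. This range cannot be enlarged. Let $\varphi$ and $\Phi$ denote the standard Gaussian density and distribution function.

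**Proposition 7.1.** *Let $W=I$ and $c=-\mathbf 1$, let $\zeta$ be standard Gaussian, and let $\rho=\tau\sqrt m$ with $\tau>0$ fixed. If $u>0$ solves $2u\sqrt{\Phi(u)}=\tau$, then*

$$\lim_{m\to\infty}\mathbb P\big(\text{(2) is exact}\big)=\Big(1+\frac{u\varphi(u)}{2\Phi(u)}\Big)^{-1}.$$

*Proof.* The zero pattern is optimal only if $\zeta\le0$, which has probability $2^{-m}$. A pattern with $k\ge1$ ones has $t=\rho/\sqrt k$ and $J=O$. Almost surely, it satisfies $Q\succeq O$ exactly when it is the indicator of $\{i\mid\zeta_i>-\rho/(2\sqrt k)\}$. Let $B_k$ be the size of this set. By Lemma 4.1(b), up to probability $2^{-m}$, exactness means that $B_k=k$ for some $k\ge1$.

The variable $B_k$ is binomial with parameters $m$ and $\psi(k/m)$, where $\psi(q)=\Phi(\tau/(2\sqrt q))$. It is nonincreasing in $k$, so the events $\{B_k=k\}$ are disjoint. The fixed point of $\psi$ is $q_*=\Phi(u)$.

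If $B_k=k$ with $|k-mq_*|>R\sqrt m$, then by monotonicity $\#\{i\mid\zeta_i>-u\}$ also deviates from $mq_*$ by more than $R\sqrt m$. By Hoeffding's inequality [12], this has probability at most $2e^{-2R^2}$. For the remaining $k$,

$$k-m\psi(k/m)=(1-\psi'(q_*))(k-mq_*)+O(1).$$

By the de Moivre–Laplace local limit theorem [11], the sum of $\mathbb P(B_k=k)$ over these $k$ is asymptotic to a Gaussian Riemann sum. Letting $m\to\infty$ and then $R\to\infty$ gives $1/(1-\psi'(q_*))$. Finally, $\psi'(q_*)=-u\varphi(u)/(2\Phi(u))$. ∎

As $\tau\to0$, the limiting failure probability is $(1+o(1))\,\tau/(2\sqrt\pi)$. This matches the order of the first term in Theorem 3.2.

## 8 Conclusion

The SDP relaxation of a single-layer ReLU network on a ball is not always exact. Under Assumption 3.1, we bounded its failure probability for every normalized weight matrix of bounded norm, and both terms that depend on the radius have the right order. For the random networks of Theorem 3.4, we determined the asymptotic probability of exactness at all radii $o(\sqrt m)$.

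The norm bound restricts the width to $m=O(d)$, and the analysis requires the pre-activations at the center to be independent given $W$. Wider networks, trained biases, box inputs, and the effect of cuts for mixed signs of $c$ are left for future work.
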